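# Approximate IPA in Queueing Networks: When Counting Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluid-based Infinitesimal Perturbation Analysis (IPA) estimates the sensitivity of loss to buffer sizes by counting overflow and emptying events. In practice it is run on the discrete system, where it is biased. Wardi and Cassandras asked when this can be trusted, and bounded the error for one queue. We treat open single-class loss networks with Markovian routing (feedback is allowed), renewal arrivals and general service times. Residual times must have exponential tails, and each node must have some randomness of its own.

Suppose that the buffers have comparable size $K$, and that no node is overloaded by more than order $1/K$ when all its predecessors are busy. For horizons up to order $K^2$, we prove that a randomized version of the count equals the exact effect of an added buffer slot with high probability. The relative error of the estimated gradient is $O(K^{-c})$ for some $c>0$, uniformly from rare losses to heavy traffic. With Poisson arrivals at every node and phase-type service, this error bound holds for every horizon. A two-node example shows that an arbitrarily small fixed overload can destroy the conclusion.

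## I. Introduction

Perturbation Analysis estimates the sensitivities of a discrete event system from one of its sample paths [1]. For buffer sizes, neither of its classical forms is satisfactory. IPA fails because the sample loss is a step function of the buffer size. Finite Perturbation Analysis is exact, but it has to follow a perturbed trajectory for each buffer. Stochastic Flow Models (SFM) offer a simple alternative. In a fluid queue the derivative of the loss is minus the number of lossy busy periods [2], and related formulas are known for tandem networks [3] and hybrid systems [4]. These formulas are unbiased for the fluid model, but they are meant to be evaluated on the discrete one.

Wardi and Cassandras [5] asked when this practice can be trusted, and proposed the relative error as the criterion. For the $G/D/1/k$ queue they bounded it by the fraction of lossy busy periods that follow a short idle period. Their bound holds for arbitrary arrivals, but it need not shrink as the buffer grows, and they doubted that the argument would extend to networks.

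Diffusion approximations do not settle the matter. Finite-buffer networks have Brownian limits in heavy traffic [6], and Lipshutz and Ramanan have constructed pathwise derivatives of reflected diffusions and estimators for them [7], [8]. However, a diffusion limit determines the loss only up to $o(K)$ jobs, while one buffer slot changes it by an amount of order one.

This paper answers the question for networks with large, comparable buffers, under the distributional conditions of Assumption 1 below. The decisive requirement is that each node can keep up, to within order $1/K$, with its external traffic and the peak output of its predecessors. The relative error then decays like a power of $K$ over horizons up to $K^{2+\epsilon}$ (Theorem 1). Under the stronger Assumption 2 it does so over all horizons (Theorem 2). In both cases, any interior limit of stochastic approximation is stationary for the interpolated true cost with slightly altered buffer prices (Corollary 1). The requirement cannot be relaxed to any fixed overload (Proposition 3). To our knowledge these are the first relative-error bounds for the unmodified counting estimator in loss networks with feedback.

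The difficulty is that an extra job shifts later departures, and the shift can change which jobs are lost anywhere in the network. We construct a coupling in which each shift, with high probability, dies out or stays away from full buffers. Its tokens resemble the phantom and marked customers of [9], and its reassignment of service times is a form of cut-and-paste [10]. One step is a quantitative, discrete relative of the boundary jitter property in [7].

Section II sets up the problem. Sections III and IV treat moderate and arbitrary horizons, Section V gives the counterexample, and Section VI concludes.

## II. Problem Setting and Preliminary Results

The network has $n$ single-server FIFO nodes. Node $i$ holds at most $k_i$ jobs, including the one in service, and a job that finds it full is lost. Its service times are positive and iid with mean $1/\mu_i$. A served job goes to node $l$ with probability $P_{il}$, and leaves with probability $P_{i0}=1-\sum_{l\ge1}P_{il}$. The matrix $P$ has zero diagonal and spectral radius less than 1. We write $i\to l$ if $P_{il}>0$.

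External interarrival times at node $i$ are iid copies of $\xi_i/\lambda_i$, where $\xi_i$ is positive and non-constant with mean 1. The value $\lambda_i=0$ is allowed. All these sequences are independent. The state consists of the queue lengths and the elapsed service and interarrival times, and the initial state is arbitrary. Simultaneous events are processed in a fixed order, and the states between them are regarded as additional points of the time axis.

**Assumption 1.**

1. There is $\beta<\infty$ such that each service time and each $\xi_i$ satisfies $\mathbb P(\xi>s+t\mid \xi>s)\le\beta e^{-t/\beta}$.
2. There is $\lambda_0>0$ such that $\lambda_i\ge\lambda_0$ at every node whose service time is constant.

Deterministic, bounded and phase-type laws satisfy part 1. By the *data* we mean $n$, $P$, $\lambda_0$, and the laws of the service times and of the $\xi_i$. The rates $\lambda_i$ are not part of the data. Constants $c,C>0$ depend only on the data and may change from line to line. We use $|\cdot|$ for the $\ell_1$ norm.

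Let $Q_i(t)$ be the queue length at node $i$, and $U_i(t)$ the number of jobs lost there by time $t$. The performance function is $\ell(k)=\mathbb E\sum_iU_i(t_f)$.

**Definition 1.** Fix $v\in\{0,1\}^n$. Start with $\delta=H=0\in\mathbb R^n$, and apply the following rules, in this order, after each event in $[0,t_f]$.

1. If node $i$ has just become empty, add $P_{il}\delta_i$ to each $\delta_l$ and set $\delta_i=0$.
2. If a job has just been lost at node $i$, add $\delta_i-v_i$ to $H_i$ and set $\delta_i=v_i$.

The result is linear in $v$. The *counting estimator* is the vector $h$ defined by $\sum_iH_i=\langle h,v\rangle$. □

**Remark 1.** These are the SFM rules. The derivative $\delta_i$ of a buffer's content is $0$ when the buffer is empty and $v_i$ when it overflows, and fluid is conserved. For $n=1$, $-h$ is the number of lossy busy periods, as in [2], [5]. The fluid model has one further case, in which a node empties while a successor is full and the formula involves flow rates (cf. [3]). The proof of Theorem 1 shows that this case is negligible under its hypotheses.

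One backward pass computes all of $h$. Start at $t_f$ with $h=0$ and all $\phi_i=1$. At a loss at node $i$, subtract $\phi_i$ from $h_i$ and set $\phi_i=0$. At an emptying of node $i$, set $\phi_i=P_{i0}+\sum_lP_{il}\phi_l$. In particular $h\le0$, and the last loss shows that $|h|\ge1$ whenever a loss occurs.

The spare capacity of node $i$ when all its predecessors are busy is
$$\gamma_i=\mu_i-\lambda_i-\sum_l\mu_lP_{li}. \tag{1}$$
We will impose only a lower bound on $\gamma_i$. This covers balanced heavy traffic, where every traffic intensity is $1+O(1/K)$. It also covers fixed positive $\gamma_i$, where losses are exponentially rare, and all mixtures of the two.

Our goal is the inequality
$$\big|\ell(k+v)-\ell(k)-\langle\mathbb Eh,v\rangle\big|\le K^{-c}\,|\mathbb Eh|\qquad\text{for all }v\in\{0,1\}^n. \tag{2}$$
Let $\Delta\ell$ have components $\Delta_j\ell=\ell(k+e_j)-\ell(k)$. For large $K$, (2) gives $|\mathbb Eh-\Delta\ell|\le2nK^{-c}|\Delta\ell|$, which bounds the relative error in the sense of [5].

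We use two facts about reflection in an orthant. For a right-continuous input $x$ with left limits and $x(0)\ge0$, there is a unique pair with $z=x+(I-P^{\top})y\ge0$, where $y_i$ starts at 0 and increases only when $z_i=0$.

- The map $x\mapsto(z,y)$ is Lipschitz in the supremum norm, with a constant independent of the time interval [11], [12, Ch. 14].
- Adding a nonnegative constant vector to $x$ does not decrease $z$ and does not increase any increment of $y$ [13] (see also [14]).

Now split the nodes of the network, or of a subnetwork, into sets $\mathcal I$ and $\mathcal J$. For an input with $x(0)=0$, consider
$$z_i=q_i+x_i+y_i-\sum_lP_{li}y_l-u_i. \tag{3}$$
For $i\in\mathcal I$, $u_i=0$ and $y_i$ reflects $z_i$ upward at $0$. For $i\in\mathcal J$, $y_i=0$ and $u_i$ reflects $z_i$ downward at $k_i$.

**Lemma 1.** The solution $(z,y,u)$ of (3) is Lipschitz in $(q,x,k)$. For two solutions with the same $x$ and $k$, $|z(t)-\tilde z(t)|$ is nonincreasing.

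*Proof.* The coordinates in $\mathcal I$ solve an orthant problem, and those in $\mathcal J$ are then one-dimensional reflections. This gives the first claim.

If $q\le\tilde q$, then $z_{\mathcal I}\le\tilde z_{\mathcal I}$ and $y-\tilde y$ is nondecreasing. The input to each coordinate in $\mathcal J$ is therefore larger by a nonnegative, nondecreasing amount, so $z_{\mathcal J}\le\tilde z_{\mathcal J}$ and $u\le\tilde u$. Summing (3) over $i$ gives $|\tilde z-z|\le|\tilde q-q|$. In general, compare both solutions with the one started from $q\vee\tilde q$. The argument can be restarted at any time. ∎

## III. Error Analysis: Moderate Horizons

Let $\Lambda=K^\epsilon$. Throughout this section Assumption 1 holds, and
$$K\le k_i\le\Lambda K,\qquad\gamma_i\ge-\Lambda/K,\qquad t_f\le\Lambda K^2. \tag{4}$$
We write $x\preceq y$ for $x\le\Lambda^Cy$. The constants $c,C$ do not depend on $\epsilon$. We take $\epsilon$ small enough, and then $K$ large enough.

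Fix $v\in\{0,1\}^n$. The *nominal* network has capacities $k$. The *perturbed* network has capacities $k+v$, and its processes carry primes. Both have the same initial state and external arrivals.

**Definition 2.** Give each node a stack of iid *cards*, each showing a service time and a destination. Each network has a copy of the same stacks and takes the next card whenever a service starts. The nominal network shares its copy with *tokens*, which occupy no space and obey two rules.

1. When node $i$ becomes empty, each token there takes the next card and moves at once to its destination.
2. When a job is lost at node $i$, all tokens there are destroyed, and $v_i$ new tokens are created there.

Let $\tilde\delta_i$ be the number of tokens at node $i$. Let $\tilde H_i$ be the number destroyed there minus the number created there. □

Each card is independent of everything observed before it is taken. Hence the nominal network has the correct law, and the tokens' cards are independent of its trajectory. It follows that $H$ is the conditional expectation of $\tilde H$ given the nominal trajectory. Stopping times below refer to the past of that trajectory and the cards already taken by tokens.

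The two networks coincide until the first nominal loss at a node with $v_i=1$. Let $p_v$ be the probability that this loss occurs by $t_f$. Just after it, $Q'=Q+\tilde\delta$ and $U'=U+\tilde H$. *Until Theorem 1 we condition on the history up to this loss, take it as the time origin, and count $U,U',\tilde H$ from there.* All bounds are uniform in that history.

Let $\hat A_i(t)$ be the number of external arrivals at node $i$ minus $\lambda_it$. Let $\hat S_{il}(s)$ be the number of nominal services with destination $l$ completed in the first $s$ units of work at node $i$, minus $\mu_iP_{il}s$. Let $B_i$ be the cumulative busy time, and set $Y_i=\mu_i(t-B_i)$. Then
$$Q_i(t)=Q_i(0)+X_i(t)-\gamma_i^+t+Y_i(t)-\sum_lP_{li}Y_l(t)-U_i(t), \tag{5}$$
where
$$X_i(t)=\gamma_i^-t+\hat A_i(t)+\sum_{l\ge1}\hat S_{li}(B_l(t))-\sum_{l\ge0}\hat S_{il}(B_i(t)).$$
The same equations hold with primes.

Let $G$ be the event that both of the following hold.

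- On $[0,K^3]$, each of $\hat A_i,\hat S_{il},\hat S'_{il}$ changes by at most $\Lambda(1+\sqrt s)$ over every interval of length $s$.
- Each of the first $K$ tokens to move takes at most $\Lambda$ cards, all with service times at most $\Lambda$.

By Chernoff bounds and a union bound over integer endpoints, $\mathbb P(G^c)$ decays faster than any power of $K$. Put $T=2\Lambda K^2$. On $G$,
$$|X(t)-X(s)|+|X'(t)-X'(s)|\preceq1+\sqrt{t-s},\qquad0\le s\le t\le T. \tag{6}$$

The *fluid path* $\bar q$ started from $q$ is the orthant reflection of $q-\gamma^+t$. Explicitly,
$$\bar q_i=(q_i-f_i)^+,\qquad f_i(t)=\gamma_i^+t+\sum_lP_{li}\,(f_l(t)-q_l)^+. \tag{7}$$
Iterating the second equation from zero shows that $f_i$ is convex and nondecreasing, with $0\le f_i(t)\le Ct$. Let $\pi$ be the smallest positive entry of $P$, or $1$ if there is none. If $l$ can be reached from $j$, then
$$f_l\ge\pi^nf_j-n\Lambda K. \tag{8}$$

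**Lemma 2.** On $G$, for $0\le s\le t\le T$:

1. $Q_i(t)-Q_i(s)\preceq1+\sqrt{t-s}$, and likewise for $Q'$. Hence a rise by $K/4$ takes time $\succeq K^2$, and the number of lossy busy periods is $\preceq1$.
2. $|Q(t)-\bar q(t-s)|\preceq1+\sqrt{t-s}$, where $\bar q$ starts from $Q(s)$.

*Proof.* For part 1, apply (5) and (6) from the last time in $[s,t]$ at which node $i$ is empty, or from $s$ if there is none.

Between two losses in one busy period, (5) shows that $U_i$ grows by no more than $X_i$. By part 1, $|U(t)-U(s)|\preceq1+\sqrt{t-s}$. Now regard $X-U$ as a perturbation of the fluid input, and use the Lipschitz property. ∎

The next lemma limits the damage when the coupling fails. Let $\sigma$ be the total service time on the cards taken by tokens up to $T$.

**Lemma 3.** There is a deterministic integer $D\preceq1$ which, on $G$ and up to time $T$, exceeds $|Q'-Q|$, $|U'-U|$, $|\tilde\delta|$, $|\tilde H|$, the number of token moves, and $(\sigma+1)\max_i\mu_i$.

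*Proof.* A lossy busy period releases at most one token created in it. So the number of tokens that ever move is $\preceq1$. Each node holds at most one token that has not moved, and a token destroyed before moving contributes nothing to $\tilde H$. This bounds the last four quantities.

Work up to $T$, or up to the first time that $|Q'-Q|\ge K/4$ if this is earlier. By Lemma 2, this period splits into $\preceq1$ intervals in which no queue rises by $K/4$. For each node, cut each interval at the first time the node is empty in either network. Before that time it idles in neither network, and afterwards it overflows in neither. We obtain $M\preceq1$ pieces. On each piece, both networks solve (3) with the same sets $\mathcal I,\mathcal J$.

Let $\zeta=\sup|X'-X|$. On each piece, first change the input and the capacities, and then the initial condition. Lemma 1 shows that $|Q'-Q|$ grows by at most $C(1+\zeta)$ per piece. Its Lipschitz bound then gives
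$$W:=\sup\big(|Q'-Q|+|Y'-Y|+|U'-U|\big)\le CM^2(1+\zeta).$$

The nominal cards are the perturbed cards with the tokens' cards removed. So $\hat S_{il}(B_i)$ differs by $\preceq1$ from $\hat S'_{il}(B_i+\sigma_i)$, where $\sigma_i\le\sigma$ is the service time removed so far at node $i$. On $G$ this yields $\zeta\preceq1+\sqrt W$. Thus $W\preceq1+\sqrt W$, so $W\preceq1$. In particular the level $K/4$ is never reached. ∎

Call a source *adjustable* if it is a sequence of non-constant service times, or an arrival stream with $\lambda_i\ge\lambda_0$. Every node has one.

**Lemma 4.** Given $\chi>0$ and $C_1$, there are $c,r_0>0$ with the following property. At any stopping time, choose $r\ge r_0$. Assign a slope $\phi\in[-C_1,C_1]$ to each adjustable source, and slope $0$ to the others. With conditional probability at least $c$, for all $s\le r^2$, the increments of $\hat A_i$ and $\hat S_{il}$ over the next $s$ units of their arguments are within $\chi r$ of $\phi s/r$ and $P_{il}\phi s/r$, respectively.

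*Proof.* By Assumption 1, the residual times are uniformly negligible at scale $r$. By the functional central limit theorem, the rescaled arrival, service and routing fluctuations converge to independent Brownian motions. Those of the adjustable sources are nondegenerate. A nondegenerate Brownian motion stays in a given tube around a line with positive probability, uniformly over bounded slopes. Every Brownian motion stays in a tube around zero with positive probability. Uniformity in the $\lambda_i$ holds because (4) bounds them above and they only rescale time. ∎

We refer to this event as *steering*. The tolerance $\chi$ is always a sufficiently small constant.

**Lemma 5.** For any node $l$, any deterministic $t$, and $r_0\le z\le r_1\le\min(\sqrt t,K^{7/8})$,
$$\mathbb P\big(k_l-Q_l(t)\le z\big)\le C(z/r_1)^c.$$

*Proof.* Let $Z=k_l-Q_l$ and $\rho(s)=\max(Z(s),\sqrt{t-s})$. For $z\le r\le r_1$, stop when $\rho$ first falls to $r$ or below. Then $\rho>r-1$, and at most $r^2$ time remains.

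Steer one source of node $l$ so that it lowers $X_l$ at rate $2/r$, and give all other sources slope zero. Since $\gamma_l^-r^2\le\chi r$, $X_l$ rises by at most $C\chi r$ over any subinterval. Until node $l$ is empty, (5) shows that $Z$ gains at least $2s/r-C\chi r$ in $s$ time units. Once the node has been empty, $Q_l\le C\chi r$ and so $Z>r$. In either case $\rho$ stays above $r/4$ up to time $t$.

Each descent of $\rho$ by a factor of 4 therefore has conditional probability at most $1-c$. Since $\rho(0)\ge r_1$ and $\rho(t)=Z(t)$, the claim follows. ∎

We now separate the nodes by load. Let $\kappa=1/(4n+4)$. By the pigeonhole principle there is $g\in[K^{-3/4},K^{-1/2}]$ such that no $\gamma_i$ lies in $(g,gK^\kappa]$. Call a node *light* if it has $\gamma_i>g$ or can be reached from such a node. Call it *heavy* otherwise. All predecessors of a heavy node are heavy.

Set $t_*=K^{1-\kappa/2}/g$, so that $K\le t_*\le K^{7/4}$. By (7), $f_i(t)\le Cgt$ at heavy nodes. By (8), every fluid path vanishes at the light nodes by time $t_*$. Lemma 2 therefore gives, on $G$ and up to time $T$,
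$$|Q_i(t)-Q_i(s)|\le Cg(t-s)+\Lambda^C(1+\sqrt{t-s})\qquad(i\text{ heavy}), \tag{9}$$
$$Q_i(t)\le K/4\quad\text{for }t\ge t_*\qquad(i\text{ light}). \tag{10}$$

**Proposition 1.** Except with probability $\preceq K^{-c}$, $U_i'(t_f)-U_i(t_f)=\tilde H_i(t_f)$ at every heavy node.

*Proof.* In this proof all nodes are heavy. From a stopping time on, let $x_i(s)$ denote the increment of $X_i-\gamma_i^+t$.

*Step 1: joint steering.* Let $r\le K^{1/4}$ be large, and choose signs $\eta_i=\pm1$. We claim that, with conditional probability at least $c$,
$$|x_i(s)-2\eta_is/r|\le\chi r\qquad\text{for all }i\text{ and }s\le r^2. \tag{11}$$

Choose one adjustable source at each node. An arrival stream acts on $X$ in the direction $e_i$, and a service sequence acts in the direction $-(e_i-\sum_lP_{il}e_l)$. These vectors form a basis, because $P$ has spectral radius less than 1. So bounded slopes and a smaller tolerance would give (11) if the servers were always busy.

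On the steering event only $O(r^2)\ll K$ events occur, so each node can touch only its nearer boundary. By Lemma 1, the idle times are $O(r)$. Replacing busy time by elapsed time thus alters each line by $O(1)$. Also $|\gamma_i|r^2\le1$. This proves the claim.

*Step 2: tokens meet one boundary at a time.* A token becomes *active* the first time its node holds at most $k_i/2$ jobs, and it stays active. Only active tokens move. By Lemma 2, the number of tokens that become active is $\preceq1$ on $G$.

Let $d_i=\min(Q_i,k_i-Q_i)$. For an active token at node $i$, define
$$\rho=\max\Big(d_i,\ \min_{l\ne i}d_l\Big),\qquad\min\emptyset=\infty.$$
At activation $\rho\ge K/2-1$. It drops by at most 1 at an event. It does not drop when the token moves, since then $d_i=0$. A token can land on an empty node only if $\rho=0$.

Let $R$ be the largest power of 4 not exceeding $K^{1/8}$. We claim that $\rho$ reaches $R$ with probability at most $CK^{-c}$.

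Suppose that $\rho$ first reaches a level $r\in\{R^2,R^2/4,\dots,4R\}$. Apply (11), pushing the token's node $i$ toward its nearer boundary and every other node away from its nearer boundary. Until node $i$ empties or overflows, it contributes no reflection terms. By Lemma 1, those of the other nodes are at most $C\chi r$. So all queues follow their lines to within $C\chi r$.

Since $d_i\le r$ at the start, node $i$ empties or overflows within time $r^2$. Meanwhile the distances of the other nodes that are near a boundary grow as fast as $d_i$ shrinks, so $\rho\ge r/2-C\chi r$. Hence, with conditional probability at least $c$, the token moves or is destroyed before $\rho$ reaches $r/4$.

There are $m=\log_4R$ such levels. If $\rho$ reaches $R$, then either fewer than $cm/2$ of these trials succeed, or the token makes at least $cm/2$ moves. Both events have probability exponentially small in $m$, the first by a binomial bound and the second because route lengths have geometric tails. This proves the claim. By a union bound we may assume that $\rho>R$ for all active tokens up to time $T$.

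*Step 3: boundary visits are short.* We define successive *episodes* of two types.

- An *emptying episode* starts when a node $i$ empties and releases tokens. It ends when node $i$ has accumulated idle time equal to 1 plus the service time on their cards.
- A *filling episode* starts when a node $i$ holding an active token reaches $k_i-D$. It ends at the next nominal loss there.

On $G$ there are $\preceq1$ episodes. By Step 2, all other nodes have $d_l>R$ when an episode starts. By (9), every queue moves by at most $R/2$ in the next $R$ time units. During that time the other nodes keep $d_l>D$, so by Lemma 3 they neither idle nor overflow in either network.

By (5), within this period the episode is over once $\eta x_i>D$. Here $\eta=-1$ for an emptying episode and $\eta=1$ for a filling episode. Run successive trials, with $r$ ranging upward over the powers of 4 in $[R^{1/4},R^{1/2}/2]$. A trial stops after time $r^2$, or earlier if $\eta x_i<-2r$. Each trial therefore starts with $\eta x_i\ge-r$. By (11), with conditional probability at least $c$ it ends with $\eta x_i\ge(1-\chi)r>D$.

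There are at least $c\log K$ trials, and together they last less than $R$. So, except with probability $\preceq K^{-c}$, every episode starting by $t_f$ lasts less than $R$.

*Step 4: exact agreement.* Say that the networks are *aligned* if, at each node, both have used the same part of the stack, any service in progress has the same card and remaining time, and
$$Q_i'=Q_i+\tilde\delta_i,\qquad U_i'=U_i+\tilde H_i. \tag{12}$$
They are aligned at time 0. We show that they are aligned whenever no episode is in progress.

Between episodes, no node holding a token empties, and every node holding an active token is more than $D$ below capacity. So every arrival admitted by the nominal network is admitted by the perturbed one. At a nominal loss at node $i$ we have $Q_i'\ge k_i$, so the arrival leaves $Q_i'=k_i+v_i$. This agrees with the token rule, and conservation of jobs gives the second equation in (12).

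In a filling episode all servers are busy in both networks, so all departures coincide. The inequality $Q_i'\ge Q_i$ persists, and the final arrival again leaves $Q_i'=k_i+v_i$. Conservation of jobs restores (12).

In an emptying episode the other nodes are busy in both networks, so their departures coincide. Node $i$ therefore receives the same arrivals in both. In the perturbed network it first serves the tokens' cards, and then the cards that the nominal node serves. Its excess workload starts at the tokens' total service time. This excess decreases at unit rate while the nominal node is idle, until it vanishes. At the end of the episode, both copies of node $i$ are empty and have used the same cards. Every other node has received one extra job for each token sent to it, and no job has been lost. Alignment is restored.

The second equation in (12) also holds during emptying episodes. It can thus fail at $t_f$ only if a filling episode is in progress. By (9), no token is active before $t_*$, so this requires $t_f\ge K$ and $k_i-Q_i(t_f)\le R$ for some $i$. Lemma 5 with $r_1=\sqrt K$ bounds its probability by $CK^{-c}$. ∎

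Light nodes may empty together, so we do not try to realign them. We show instead that a disturbance reaches a light node only after its last overflow.

**Proposition 2.** Except with probability $\preceq K^{-c}$, $U_i'(t_f)-U_i(t_f)=\tilde H_i(t_f)$ at every light node.

*Proof.* Work on $G$. By (10) and Lemma 3, light nodes lose nothing after $t_*$ in either network. Before $t_*$ there is no episode, so the heavy nodes have the same departures in both networks and release no tokens. It remains to consider $[0,t_*]$.

Call a light node *disturbed* from time $s_q$ on if it is the end of a path $j_0\to\dots\to j_q$ of light nodes, with times $s_0\le\dots\le s_q$, such that $j_0$ has a nominal loss in $[0,s_0]$ and $Q_{j_m}(s_m)\le D$ for all $m$. The loss at the time origin counts. After removing loops we may assume $q<n$.

Let $F$ be the event that some light node $l$ has $Q_l(t)\ge k_l-D$ at a time $t\le t_*$ when it or one of its predecessors is disturbed.

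Suppose that $F$ does not occur. By induction over events, an undisturbed light node $l$ has the same departures in both networks and releases no tokens. Indeed, while its predecessors are also undisturbed, it has the same arrivals in both networks, holds at most its own token, and satisfies (12). Once a predecessor is disturbed, $Q_l>D$ until $l$ itself is disturbed, so $l$ stays busy in both networks. From the moment that $l$ or a predecessor is disturbed, $l$ loses nothing in either network. Hence $U_l'=U_l+\tilde H_l$ throughout.

It remains to bound $\mathbb P(F\cap G)$. Take a path, a node $l$ and a time $t\ge s_q$ that realize $F$. Lemma 2.1 excludes $l=j_q$, so $j_q\to l$. Write $j=j_0$, and use the fluid path started from $Q(0)$.

By Lemma 2, $Q_j(0)\ge3K/4$ and $\bar q_j(s_0)\le K/4$. The deterministic time $\tau$ defined by $f_j(\tau)=K/2$ therefore satisfies $cK\le\tau\le s_0$. By convexity, $f_j$ has slope at least $K/(2\tau)$ after $\tau$. Then (8) shows that $\bar q_l$ vanishes after time $C\Lambda\tau$, so $t\le C\Lambda\tau$ by Lemma 2.2. Consequently there is a deterministic $\zeta\preceq\sqrt\tau$ with $|Q-\bar q|+D\le\zeta$ on $[0,t]$. Put
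$$u=\frac{\pi^nK}{2\tau},\qquad w=\frac\zeta u\preceq\frac{\tau^{3/2}}K\le\tau K^{-1/8}.$$

We claim that $f_{j_m}$ has slope at least $\pi^mK/(2\tau)$ after time $s_m+mw$. This holds for $m=0$. If it holds for $m$, then $\bar q_{j_m}(s_m)\le\zeta$ implies that $\bar q_{j_m}$ vanishes after $s_m+(m+1)w$. From then on, (7) passes at least the fraction $\pi$ of the slope to each successor. This proves the claim, and shows that $f_l$ has slope at least $u$ after $s_q+nw$.

Let $t_l$ be the first time at which the slope of $f_l$ is at least $u$. We have shown that $t_l\le t+nw$. On the other hand, $\bar q_l(t)\ge k_l-\zeta>0$ gives $f_l(t)\le\zeta$, so $t\le t_l+w$. Thus
$$t^\circ\le t\le t^\circ+(n+1)w,\qquad t^\circ:=\max(\tau,\ t_l-nw).$$
The time $t^\circ$ is deterministic and depends only on the pair $(j,l)$. By Lemma 2.1,
$$k_l-Q_l(t^\circ)\preceq1+\sqrt w\preceq\sqrt\tau\,K^{-1/16}.$$
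Lemma 5 with $r_1=\sqrt\tau$, and a union bound over the pairs $(j,l)$, complete the proof. ∎

We now remove the conditioning and return to the original time origin.

**Theorem 1.** Under Assumption 1 there are $\epsilon,c>0$ and $K_0$, depending only on the data, with the following property. If $K\ge K_0$ and (4) holds, then for every initial state and every $v\in\{0,1\}^n$, at time $t_f$,
$$\mathbb P\big(U'-U\ne\tilde H\big)\le K^{-c}p_v,\qquad\big|\mathbb E(U'-U)-\mathbb EH\big|\le K^{-c}p_v. \tag{13}$$
Moreover, (2) holds.

*Proof.* Condition on the first loss as above. By Propositions 1 and 2, $U'-U\ne\tilde H$ has probability $\preceq K^{-c}$. On $G$ the difference is at most $2D\preceq1$. Off $G$ it is at most a constant times the total number of jobs, whose second moment is polynomial in $K$. By the Cauchy–Schwarz inequality, $G^c$ contributes a negligible amount. So the conditional mean of $|U'-U-\tilde H|$ is $\preceq K^{-c}$.

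Choose $\epsilon$ so small that the powers of $\Lambda$ are absorbed by halving $c$. Multiplying by $p_v$ and using $\mathbb E\tilde H=\mathbb EH$ gives (13). Finally, $|\mathbb Eh|\ge p_v$ by Remark 1, which gives (2). ∎

## IV. Error Analysis: Arbitrary Horizons

To remove the restriction on $t_f$, we show that the network forgets its state in slightly more than $K^2$ time units.

**Assumption 2.** External arrivals are Poisson, with $\lambda_i\ge\lambda_0$ at every node. Each service time has a hazard rate that is bounded on $[0,\infty)$ and bounded away from zero on $[1,\infty)$.

This implies Assumption 1 and allows all phase-type laws. The state now consists of the queue lengths and the elapsed service times. Fix $A\ge1$, on which constants may also depend, and suppose that
$$K\le k_i\le AK,\qquad\gamma_i\ge-A/K. \tag{14}$$

**Lemma 6.** Under Assumption 2 and (14), for large $K$:

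1. From any state, with probability at least $c$, every node has an emptying event in $[0,K^2]$ and $|Q(K^2)|\le K/100$.
2. For any two initial states, the laws of the state at time $CK^2$ are at total variation distance at most $1-(\log K)^{-C}$.

*Proof.* For part 1, apply Lemma 4 with $r=K$, slope $-4A$ for all arrival streams, and slope zero for all services. Every node then has arrivals in the first half of the interval. By (5), it is empty at some time in the second half, and afterwards it holds at most $C\chi K$ jobs.

For part 2 we force two copies of the network together and pay for the forcing by a change of measure, as in asymptotic coupling [15]. Primes now denote the second copy. Call the copies *$d$-close* if $|Q-Q'|\le d$ and all residual service times are at most $\sqrt d$. By part 1, independent copies are $(K/50)$-close at time $K^2$ with probability at least $c$.

*One round.* Let the copies be $d$-close, where $d_0\le d\le K/50$ and $d_0$ is a large constant. Run them for time $3d^2$ with common arrivals and common fresh stacks. Whenever $|Q_i-Q_i'|>d^{2/3}$, feed the shorter of these two queues with extra arrivals at rate $1/d$. We claim that the copies end $d^{3/4}$-close with probability at least $1-1/d$.

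In proving this claim, let $\Lambda$ stand for $(\log d)^2$. Except with probability $1/(2d)$, the centered processes change by $\preceq\sqrt d+\sqrt s$ over intervals of length $s$, and no fresh card that is used has service time above $d^{3/8}$. Assume that this is so. Let $N$ count the extra arrivals, which we do not include in $X,X'$.

Work up to the first time that $|Q-Q'|+N>2d$. As in Lemma 3, this period splits into $M\preceq1$ pieces on which (3) applies. With $\zeta=\sup|X-X'|$, we have
$$\sup|Y-Y'|\le CM(d+\zeta),\qquad\zeta\preceq\sqrt d+\sup|Y-Y'|^{1/2}.$$
Hence $\zeta\preceq\sqrt d$.

On one piece, let $\tilde Q$ solve the second copy's equation (3) with $X'$ replaced by $X$, keeping its extra arrivals. Then $|\tilde Q-Q'|\le C\zeta$. By Lemma 1, $|Q-\tilde Q|$ does not increase between extra arrivals. It decreases by 1 at each of them, because $C\zeta+1<d^{2/3}$. Summing over pieces gives, for $s\le t$,
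$$|Q(t)-Q'(t)|+N(t)-N(s)\le|Q(s)-Q'(s)|+d^{3/5}. \tag{15}$$

Taking $s=0$ shows that the level $2d$ is never reached. The event that $N<2d$ although its intensity is at least $1/d$ throughout the round has probability at most $e^{-cd}$. Outside this event, $|Q(s)-Q'(s)|\le nd^{2/3}$ at some time $s$, and (15) proves the claim.

Starting from $d=K/50$, we need $O(\log\log K)$ rounds, of total length $O(K^2)$, to make the copies $d_0$-close. For large $d_0$, all rounds succeed with probability at least $1/2$.

*Exact meeting.* From a $d_0$-close pair, switch off the extra arrivals and consider the following scenario in each copy.

1. For $\sqrt{d_0}+1$ time units, nothing happens except that the services already in progress end.
2. In the next time unit, boundedly many external arrivals bring both copies to the same queue lengths, all at least 2.
3. Nothing happens for one time unit.
4. In a last time unit, nodes $1,\dots,n$ complete one service each, in this order and with prescribed destinations, and nothing else happens.

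By Assumption 2, on this scenario the last $n$ completion times have joint density at least $c$ in both copies. These times determine the final state. Altogether, the final laws $\nu,\nu'$ of the forced copies have a common part of mass at least a constant $c_1>0$.

*Removing the forcing.* Raising a Poisson intensity $\lambda_i\ge\lambda_0$ by at most $1/d$ costs relative entropy at most $1/(\lambda_0d^2)$ per unit time. Each round therefore costs at most $C$. So $\nu$ and $\nu'$ have relative entropy at most $\mathcal H=C\log\log K$ with respect to the corresponding unforced laws.

By Markov's inequality, each of the two densities exceeds $e^{4(\mathcal H+1)/c_1}$ on a set of forced probability at most $c_1/4$. The unforced laws thus have a common part of mass at least $(c_1/2)e^{-4(\mathcal H+1)/c_1}\ge(\log K)^{-C}$. ∎

**Theorem 2.** Under Assumption 2 there are $c>0$ and $K_0$, depending only on the data and $A$, with the following property. If $K\ge K_0$ and (14) holds, then (2) holds for every initial state and every horizon $t_f$.

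*Proof.* Take $\epsilon$ from Theorem 1. Cut $[0,t_f]$ into blocks of length $T_b=K^{2+\epsilon}/2$, the last possibly shorter. Let $p_m$ be the probability of a nominal loss in block $m$, and let $\Sigma=\sum_mp_m$. We write $\omega$ for any quantity that decays faster than every power of $K$.

Lemma 6.2 applies to both networks, with $A+1$ in place of $A$. So a full block contracts total variation distances by a factor $\omega$. By Lemma 6.1 and the geometric tail of route lengths, a token remains in the network for time $T_b$ with conditional probability at most $\omega$. This holds even if it is never destroyed.

Let $\nu_m,\nu_m'$ be the laws of the nominal and perturbed states at the end of block $m$. From a common state the networks agree until a loss occurs, so
$$\|\nu_m'-\nu_m\|_{TV}\le\omega\|\nu_{m-1}'-\nu_{m-1}\|_{TV}+p_m.$$
Hence $\sum_m\|\nu_m'-\nu_m\|_{TV}\le2\Sigma$.

For $m\ge2$, let $V_m,V_m'$ be the expected losses in block $m$, as functions of the state at the start of block $m-1$. The contribution of block $m$ to $\ell(k+v)-\ell(k)$ is
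$$\int V_m'\,d(\nu_{m-2}'-\nu_{m-2})+\int(V_m'-V_m)\,d\nu_{m-2}.$$
The oscillation of $V_m'$ is at most $\omega$, so the first terms contribute at most $\omega\Sigma$ in total.

To the second term apply (13), with horizons at the start and the end of block $m$. Up to an error $2K^{-c}(p_{m-1}+p_m)$, it equals the expected increment over block $m$ of the estimator restarted at the start of block $m-1$. Restarting omits only the destruction of tokens older than $T_b$. The expected number of tokens created in block $m$ is at most $K^3p_m$, so these omissions total at most $\omega\Sigma$. The first block is covered by (13) directly. Therefore
$$\big|\ell(k+v)-\ell(k)-\langle\mathbb Eh,v\rangle\big|\le CK^{-c}\Sigma.$$

It remains to show that $|\mathbb Eh|\ge\Sigma/4$. Take $v=(1,\dots,1)$. Then $|\mathbb Eh|$ is the expected number of tokens that are created but not destroyed by $t_f$. Follow the token created at the first loss in block $m$. Whenever the followed token is destroyed, switch to the token created by the same loss.

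With conditional probability at least $1/2$, this walk leaves the network or reaches $t_f$ within time $T_b$. Its last token is then not destroyed, and was created in block $m$ or $m+1$. Each such token is obtained from at most two blocks. This gives the lower bound, and (2) follows with a smaller $c$. ∎

We can now say what an optimization algorithm computes. Let $a\in\mathbb R_+^n$ be a vector of buffer prices, and let $\bar\ell$ be the multilinear interpolation of $\ell$. Let $\Theta$ be a bounded box with integer corners, and consider
$$\theta_{m+1}=\operatorname{proj}_\Theta\big(\theta_m-\alpha_m(h^{(m)}+a)\big).$$
Here $h^{(m)}$ comes from an independent run at $\lfloor\theta_m\rfloor$, from a fixed initial state. The positive step sizes satisfy $\sum\alpha_m=\infty$ and $\sum\alpha_m^2<\infty$.

**Corollary 1.** Suppose that the hypotheses of Theorem 1 or Theorem 2 hold throughout $\Theta$. Almost surely, if $\theta_m$ converges to an interior point $\theta^*$, then $\theta^*$ is a Clarke stationary point of $\bar\ell(\theta)+\langle a',\theta\rangle$ for some $a'$ with $|a'-a|\le2nK^{-c}|a|$.

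*Proof.* On the unit cell with lower corner $k$, $\partial_j\bar\ell$ is a convex combination of the differences $\ell(k+v+e_j)-\ell(k+v)$ with $v_j=0$. So (2) gives $|\nabla\bar\ell-\mathbb Eh(k)|\le2nK^{-c}|\mathbb Eh(k)|$ there.

The martingale part of the recursion converges. If $\theta_m\to\theta^*$, then $\sum_m\alpha_m(\mathbb Eh(\lfloor\theta_m\rfloor)+a)$ converges too. Since $\sum\alpha_m=\infty$, some convex combination $\sum_kw_k\mathbb Eh(k)$ over the cells adjacent to $\theta^*$ equals $-a$. All these vectors are nonpositive, so $\sum_kw_k|\mathbb Eh(k)|=|a|$. Let $-a'$ be the same combination of the cells' gradients at $\theta^*$. ∎

## V. Case Study: An Overloaded Tandem

One might expect large buffers and traffic intensities below 1 to be enough. The next example shows that they are not.

**Proposition 3.** For every $b\in(0,1]$ and $M<\infty$, there is a two-node tandem that satisfies Assumption 1, has both traffic intensities below 1, and has $\gamma_1>0$ and $\gamma_2>-b$, with the following property. For $k=(K,K)$, $t_f=K^2$, a suitable initial state and all large $K$,
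$$|\mathbb Eh_1-\Delta_1\ell|\ge\tfrac1{10}|\mathbb Eh|\qquad\text{and}\qquad|\mathbb Eh_1|>M|\Delta_1\ell|.$$

*Proof.* Let $0<\eta<b$ and $P_{12}=1$. Node 1 has service time 1, and its interarrival times are uniform on $[1+b,1+b+\eta]$. Node 2 has no external arrivals, and its service times are uniform on $[1+b-\eta,1+b]$. Start both nodes full with fresh services, and with the first external arrival due before time 1.

The nominal network loses that arrival, and the network with capacities $(K+1,K)$ admits it. Neither has another loss at node 1. Let $\tau$ be the integer time at which node 1 first empties, and let $O$ be the length of the following idle period. Then $O$ is the overshoot over level $K-1$ of a renewal process whose steps are the interarrival times minus 1. For the perturbed network the level is $K$.

By the renewal theorem [16], $\mathbb E\tau'-\mathbb E\tau\to1/(1-\lambda_1)$. Also, $O$ and $O'$ have the same limit law, which tends to the uniform law on $[0,b]$ as $\eta\to0$.

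Node 2 receives jobs at times $1,\dots,\tau$, and it is full just after each of them. The next job arrives at $\tau+1+O$. Later jobs are at least $1+b$ apart and are all admitted. Let $S$ be the renewal process of node 2's service times, which is independent of node 1. Then
$$U_2(t_f)=\tau-S(\tau)+\mathbf 1\{S(\tau+1+O)=S(\tau)\}.$$
By the renewal theorem, $\mathbb ES(t)-\mu_2t$ converges, and the indicator has the same limiting mean in both networks. Hence
$$\lim_{K\to\infty}\Delta_1\ell=-1+\frac{1-\mu_2}{1-\lambda_1}=-\frac{\mu_2-\lambda_1}{1-\lambda_1},$$
which tends to 0 as $\eta\to0$.

On the other hand, $h_1=-1$ whenever node 2 admits the jobs arriving at $\tau$ and $\tau+1+O$. Let $u$ be its elapsed service time at $\tau$. As $K\to\infty$ and then $\eta\to0$, $u$ becomes uniform on $[0,1+b]$ and independent of $O$. In this limit both jobs are admitted if $u<1$ and $O>b-u$. That event has probability
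$$\frac1{1+b}\int_0^1\min(1,u/b)\,du=\frac{2-b}{2+2b}\ge\frac14.$$
Finally, $|h|\le2$ because each node has one lossy busy period. Taking $\eta$ small proves both inequalities. ∎

In this example node 1 empties while node 2 is full, which is the exceptional case of Remark 1. The example concerns the counting estimator. It does not rule out fluid formulas that use the true flow rates.

## VI. Conclusions

For loss networks with large, comparable buffers that satisfy Assumption 1, the question of [5] can be decided in advance by a sufficient condition on the rates. If no node is overloaded by more than order $1/K$ when its predecessors are busy, then the counting estimator has vanishing relative error over horizons up to $K^{2+\epsilon}$. Under Assumption 2 this holds over all horizons. The reason is that, on a suitable probability space, the fluid rules usually describe the extra jobs exactly. A fixed overload, however small, can leave a bias that persists as the buffers grow.

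Several limitations remain. The exponent $c$ is not explicit, and the constants depend on the size of the network. Corollary 1 describes the limits of stochastic approximation but does not assert that the iterates converge. It would be useful to have bounds that are uniform in the number of nodes, a version of Theorem 2 for deterministic service, and an extension to several job classes.
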